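# Stochastic Convex Programming without Error Cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems ask to minimize an expected loss under expectation constraints, or to minimize the largest of several expected losses. Stochastic primal-dual methods solve them at the optimal rate, but their guarantees concern an average of the iterates, in which infeasible and suboptimal points cancel. This is of little use when feedback is available only at the decision that is deployed. We show that cancellations are unnecessary. Using only noisy values and subgradients at the played points, our algorithm ensures that the point played in *every* round $t$ is $\tilde O(t^{-1/2})$-optimal and $\tilde O(t^{-1/2})$-feasible. The bound is independent of the dimension and logarithmic in the number of losses. It requires neither smoothness nor a constraint qualification. The resulting $\tilde O(\sqrt T)$ regret without cancellations is optimal up to logarithms. We also prove that, with many constraints, methods that see only the loss values and the gradient of the Lagrangian cannot beat the exponent $1/3$ in every round.

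## 1 Introduction

Stochastic convex optimization is the basic model of learning from noisy gradients. Applications often involve several expected losses at once. A classifier may have to keep its false alarm rate below a threshold, or perform well on each of many populations. Often the learner also cannot experiment off line. Gradients are measured on the running system, so every query is a decision that affects its users.

The standard tools are stochastic primal-dual methods (Nemirovski et al., 2009; Yu et al., 2017; Boob et al., 2023) and switching subgradient methods (Lan & Zhou, 2020). After $T$ queries, they return an average whose error is $O(T^{-1/2})$. For a single unconstrained loss, the queries themselves can be made this accurate (Cutkosky, 2019).

With several losses, the known guarantees are weaker. They control signed sums, so a round that violates a constraint can be offset by a round that satisfies it with slack. Playing the running average does not help, because the method needs feedback at its own iterates. Efroni et al. (2020) identified these *error cancellations* in constrained Markov decision processes. Müller et al. (2024) removed them there by regularizing the Lagrangian, and used the name *strong regret* for the sum of the positive parts of the errors.

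Their method estimates a tabular model. A convex function in high dimension cannot be learned in this way. To our knowledge, the best dimension-free strong regret that follows from existing results is $\tilde O(T^{2/3})$, obtained by running an offline method for $T^{2/3}$ rounds and then committing. We therefore ask:

> ***Can a first-order method solve a stochastic convex program at the optimal rate when every query counts?***

We show that it can, up to logarithmic factors.

**Contributions**

- We give a schedule for the regularized Lagrangian along which every approximate minimizer is nearly feasible and nearly optimal (Section 4). It loses only a constant factor in accuracy, even if the original problem has no Lagrange multiplier.
- We give an algorithm whose play in every round $t$ has error $\tilde O(t^{-1/2})$, and whose strong regret is $\tilde O(\sqrt T)$ (Section 5). The result covers expectation constraints, worst-group risk and convex compositional objectives.
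- We prove that the feedback used by ordinary primal-dual methods is insufficient for this guarantee (Section 6). The missing information is the derivative of each loss in one common direction.

### 1.1 Related Work

For stochastic constraints, Yu et al. (2017) bound the regret and the signed cumulative violation by $O(\sqrt T)$ under Slater's condition. Yu et al. (2026) obtain nearly optimal bounds without that condition. Positive parts can be controlled when constraints are observed exactly (Sinha & Vaze, 2024; Hutchinson & Alizadeh, 2025). Aggarwal (2026) studies adversarial constraints with noisy values. These works allow adversarial losses, which we do not.

Boob & Khalafi (2024) analyze the final iterate of an augmented Lagrangian method, with bounds that depend on an optimal multiplier. Usmanova et al. (2024) keep all queries feasible, assuming smoothness and a strictly feasible start, at a rate slower than $t^{-1/2}$. For stochastic monotone variational inequalities with a Lipschitz operator, Kim & Alacaoglu (2026) prove an anytime last-iterate rate of $t^{-1/4}$. For convex compositions, the basic method of Wang et al. (2017) has rate $t^{-1/4}$, and Zhang & Lan (2020) obtain $t^{-1/2}$ for an averaged output.

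From Müller et al. (2024) we take the quadratic regularization of the multiplier and the enlarged dual domain. Our other tools also have precedents:

- Ruszczyński (2021) corrects value estimates with gradients.
- Cutkosky et al. (2023), among others, estimate a difference of values by a gradient at a random point of a segment.
- Binary-tree estimators come from private counting (Dwork et al., 2010) and were used for variance reduction by Asi et al. (2021).
- Carmon et al. (2024) combine multiscale estimates with a bound on the movement of the iterates.
- Our last-iterate step is the suffix argument of Shamir & Zhang (2013), whose high-probability form is due to Harvey et al. (2019).

## 2 Problem Formulation

**Notation** We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors.

**Stochastic Convex Programs** Let $X\subset\mathbb R^d$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We are given a differentiable mirror map whose Bregman divergence satisfies
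$$\tfrac12\|x-z\|^2\le B(x,z)\le\tfrac12\qquad(x,z\in X).$$
The main example is a Euclidean set of diameter at most one, with $B(x,z)=\frac12\|x-z\|_2^2$.

The unknown losses $h=(h_1,\dots,h_m)$ are convex on a neighborhood of $X$. We call $\Psi:\mathbb R^m\to\mathbb R$ an *aggregator* if it is convex, nondecreasing in each coordinate, and $1$-Lipschitz for $\|\cdot\|_\infty$. Its subgradients $q$ then satisfy $q\ge0$ and $\|q\|_1\le1$. Given known aggregators $U$ and $C$, we consider
$$f^\star=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x)\le0,\qquad f=U\circ h,\quad g=C\circ h.\tag{1}$$
The choice $U(y)=y_1$, $C(y)=\max_{i\ge2}y_i$ gives $m-1$ expectation constraints. The choice $U(y)=\max_i y_i$, $C\equiv0$ gives worst-group risk minimization.

We assume that (1) is feasible and fix a solution $x^\star$. We do not assume strict feasibility.

**Assumption 2.1 (First-order feedback).** Playing $x\in X$ returns a fresh sample $(V_i,G_i)_{i\in[m]}$ such that, for every $i$,
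$$\mathbb E V_i=h_i(x),\qquad \mathbb E G_i\in\partial h_i(x),\qquad \mathbb E e^{(V_i-h_i(x))^2}\le2,\qquad \mathbb E e^{\|G_i\|_*^2}\le2.$$

The components of a sample may be arbitrarily dependent, and the constants only fix the units. The assumption makes $h_i$, $f$ and $g$ all $1$-Lipschitz on $X$. In particular, $|f-f^\star|\le1$ and $g\le1$ on $X$.

**Problem Formulation** In round $t$, the learner plays $x_t\in X$ and receives one sample at $x_t$. It has no other access to $h$. Its *strong regrets* are
$$\mathcal R(T;f)=\sum_{t\le T}[f(x_t)-f^\star]_+,\qquad \mathcal R(T;g)=\sum_{t\le T}[g(x_t)]_+.$$
The *weak* regrets omit the positive parts. For $f(x)=-x$ and $g(x)=x$ on $[-\frac12,\frac12]$, alternating between the endpoints gives bounded weak regrets and linear strong regrets. We will bound the error of each single round,
$$\operatorname{err}(x_t)=\max\{f(x_t)-f^\star,\ g(x_t),\ 0\}.$$

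## 3 Primal-Dual Scheme

**Vanilla Scheme** A primal-dual method descends on $f(x)+\lambda g(x)$ in $x$ and ascends in $\lambda\ge0$. The multiplier thus accumulates past violations. It can remain large after the iterate has become feasible, which pushes the iterate past the optimum.

**Regularized Scheme** For $w\in(0,1]$ and $\tau>0$, define
$$\mathcal L_{w,\tau}(x,\lambda)=wf(x)+\lambda g(x)-\frac\tau2\lambda^2,\qquad\lambda\in[0,1].$$
After division by $w$, this is a Lagrangian with a quadratically regularized multiplier in the enlarged domain $[0,1/w]$, as in Müller et al. (2024). Their dual step has the form $\lambda\leftarrow\operatorname{proj}((1-\eta\tau)\lambda+\eta g(x))$. We take the dual step size to be $1/\tau$, so that the multiplier depends only on the current violation:
$$\lambda_\tau(x)=\min\{1,\,[g(x)]_+/\tau\}.$$
This is the best response to $x$. The primal player therefore minimizes the convex function
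$$F_{w,\tau}(x)=wf(x)+P_\tau(g(x)),\qquad P_\tau(u)=\max_{\lambda\in[0,1]}\Big(\lambda u-\frac\tau2\lambda^2\Big),$$
and we need no primal regularizer.

The function $P_\tau$ is convex, nonnegative, nondecreasing and $1$-Lipschitz. It equals $[u]_+^2/(2\tau)$ for $u\le\tau$. Hence
$$F_{w,\tau}=2\,\Psi_{w,\tau}\circ h\qquad\text{for the aggregator}\qquad\Psi_{w,\tau}=\tfrac12(wU+P_\tau\circ C).$$

## 4 Last-Iterate Convergence

Two difficulties remain. We must choose $w$ without any bound on the multiplier, and we must compute best responses from noisy values. This section addresses the first, assuming a subroutine for the second. Proofs are in Appendix A.

**Regularized Optimizers** By the minimax theorem, $\mathcal L_{w,\tau}$ has a saddle point $(x^\circ,\lambda^\circ)$. The multiplier $\lambda^\circ$ is unique by strong concavity. Write $\operatorname{gap}(x)=F_{w,\tau}(x)-\min_XF_{w,\tau}$.

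**Lemma 4.1 (Error bounds).** *For every $x\in X$,*
$$|\lambda_\tau(x)-\lambda^\circ|\le\sqrt{2\operatorname{gap}(x)/\tau},\qquad w\,(f(x)-f^\star)\le\operatorname{gap}(x)-\frac\tau2(\lambda^\circ)^2.$$

Suppose that the gap is a small multiple of $\tau$. If $\lambda^\circ$ is bounded away from one, the first inequality gives $g(x)\le\tau$. If $\lambda^\circ$ is bounded away from zero, the second gives $f(x)\le f^\star$, however small $w$ is. The next lemma lets us keep $\lambda^\circ$ between these extremes.

**Lemma 4.2 (Changing the parameters).** *Let $\kappa\in(0,1)$ and $g(x)\le\tau$. Multiplying either $\tau$ or $w$ by $1-\kappa$ increases the gap of $x$ by at most $\kappa\tau/2$. Decreasing $\tau$ cannot decrease $\lambda^\circ$, and decreasing $w$ cannot increase it.*

**Phases** A *phase* takes an aggregator $\Psi$, a starting point $z_0$ and an accuracy $\varepsilon$. It plays finitely many points and returns a pair $(\bar z,\bar y)$, where $\bar z$ is one of the played points.

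**Definition 4.1 (Valid phase).** Let $\Delta(x)=\Psi(h(x))-\min_X\Psi\circ h$. A phase is *valid* if $\Delta(z_0)\le2\varepsilon$ implies that

1. every played point $x$ has $\Delta(x)\le3\varepsilon$, and
2. the output satisfies $\Delta(\bar z)\le\varepsilon$ and $\|\bar y-h(\bar z)\|_\infty\le\varepsilon$.

> **Algorithm 1: Regularized Primal-Dual Algorithm**
>
> Set $\kappa=1/200$, $w=1$ and $\tau=200$, and choose any $z\in X$. For $j=1,2,\dots$:
>
> 1. Run the phase $(z,y)\leftarrow\mathrm{Descend}\big(\Psi_{w,\tau},\,z,\,\kappa\tau/2,\,\delta/(2j^2)\big)$ of Algorithm 2.
> 2. If $C(y)>\tau/2$, set $w\leftarrow(1-\kappa)w$. Otherwise, set $\tau\leftarrow(1-\kappa)\tau$.

**Theorem 4.1 (Last-iterate convergence).** *Suppose that all phases are valid, and let $\tau_j$ be the value of $\tau$ in phase $j$. Then every point $x$ played in phase $j$ satisfies $\operatorname{err}(x)\le\tau_j$. Moreover, $j\le1+400\log(200/\tau_j)$.*

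## 5 Online Setup

It remains to implement a valid phase in $\tilde O(\varepsilon^{-2})$ rounds. Mirror descent takes about $\varepsilon^{-2}$ steps, and each step needs $h$ at the current iterate to accuracy $\varepsilon$. Fresh estimates would cost $\varepsilon^{-4}$ rounds in total. We reduce the cost to a logarithmic number of rounds per step.

### 5.1 Tracking the Losses

Suppose that we play a uniformly random point of the segment $[z,z']$. Then $\langle G_i,z'-z\rangle$ is an unbiased estimate of $h_i(z')-h_i(z)$. An average of $b$ such estimates has error of order $\|z'-z\|/\sqrt b$. By convexity, these plays are no worse than the worse endpoint.

For $k\ge1$, let $b(k)$ be the largest power of two dividing $k$, and call $k^-=k-b(k)$ the *parent* of $k$. We estimate the difference between iterates $k^-$ and $k$ with $b(k)$ samples.

> **Algorithm 2: $\mathrm{Descend}(\Psi,z_0,\varepsilon,\delta)$**
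>
> Let $L\ge1$ be the smallest integer for which $n=2^L$ and $\ell=\log(8mn^2/\delta)$ satisfy $n\ge4000\,\ell L^3/\varepsilon^2$. Set $\eta=\varepsilon/(2000\,\ell L^3)$.
>
> Play $z_0$ for $n$ rounds, and let $y_0$ be the average of the value vectors. For $k=0,\dots,n-1$:
>
> 1. If $k\ge1$, play $b(k)$ independent uniform points of $[z_{k^-},z_k]$. With the observed gradients $G^{(r)}_i$, set
> $$y_{k,i}=y_{k^-,i}+\frac1{b(k)}\sum_{r=1}^{b(k)}\langle G_i^{(r)},z_k-z_{k^-}\rangle\qquad(i\in[m]).$$
> 2. Update the dual variables: choose $q_k\in\partial\Psi(y_k)$.
> 3. Play $z_k$, set $v_k=\sum_iq_{k,i}G_i$, and update the primal variables:
> $$z_{k+1}=\arg\min_{x\in X}\ \eta\langle v_k,x\rangle+B(x,z_k).$$
>
> Play $\bar z=\frac1n\sum_{k<n}z_k$ for $n$ rounds. Return $\bar z$ and the average $\bar y$ of these value vectors.

Each round uses only the values, one weighted gradient, or one vector of directional derivatives. The algorithm needs to store only the ancestors of the current iterate and a few running sums, which takes $O((d+m)L)$ numbers.

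### 5.2 Regret Analysis

The proofs for this section are in Appendix B.

**Lemma 5.1 (Valid phases).** *Algorithm 2 takes $(3+L/2)n$ rounds and is valid with probability at least $1-\delta$.*

The proof closes a loop between three properties.

- Accurate estimates make every iterate near-optimal.
- Near-optimal iterates move slowly, because a sustained drift would push the objective below its minimum. Precisely, $\|z_k-z_s\|^2\le7\eta\varepsilon(k-s)$.
- Slow movement makes the estimates accurate. The distance $\sqrt{7\eta\varepsilon\,b(k)}$ to the parent is offset by the $b(k)$ samples, so each level of the tree contributes an error of order $\sqrt{\eta\varepsilon}$.

The loop closes once $\eta$ is smaller than $\varepsilon$ by a polylogarithmic factor. Combining the lemma with Theorem 4.1 gives our main result.

**Theorem 5.1 (Regret bound).** *There is a universal constant $c_0$ such that the following holds for every feasible problem (1) satisfying Assumption 2.1 and every $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
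$$\operatorname{err}(x_t)\le c_0\log^{5/2}(2t)\sqrt{\frac{\log(2mt/\delta)}{t}}\qquad\text{for all }t\ge1.$$
*On the same event, for all $T\ge1$,*
$$\max\{\mathcal R(T;f),\mathcal R(T;g)\}\le2c_0\log^{5/2}(2T)\sqrt{T\log(2mT/\delta)}.$$

Both bounds are optimal up to logarithms. Even for one unconstrained loss, no method has worst-case error $o(t^{-1/2})$ after $t$ samples (Nemirovski & Yudin, 1983).

### 5.3 Other Feedback Models and Objectives

**One Loss per Round** Suppose that the learner observes $(V_i,G_i)$ for only one index $i$ of its choice. Repeating each play $m$ times, once per index, produces a sample that satisfies Assumption 2.1. Theorem 5.1 then gives error $\tilde O(\sqrt{m/t})$ in every round. For worst-group risk, this matches up to logarithms the $\Omega(\sqrt{m/t})$ lower bound of Soma et al. (2022), which applies even if only the final output counts.

**Unknown Outer Function** In the Euclidean case, consider minimizing $\phi\circ h$ for an unknown aggregator $\phi$. Suppose that $\phi$ has its own oracle, satisfying Assumption 2.1, on a known compact convex set $Y\supseteq h(X)$ of diameter at most one. By monotonicity, the program
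$$\min_{(x,y)\in X\times Y}\phi(y)\quad\text{s.t.}\quad\max_i\,(h_i(x)-y_i)\le0$$
has value $\min_X\phi\circ h$. After rescaling by universal constants, it has the form (1). Moreover,
$$\phi(h(x))\le\phi(y)+\big[\max_i(h_i(x)-y_i)\big]_+.$$
Hence $\phi(h(x_t))-\min_X\phi\circ h=\tilde O(t^{-1/2})$ in every round, although neither layer is assumed to be smooth.

## 6 Limits of Lagrangian Feedback

Ordinary primal-dual methods, regularized or not, use less information than Algorithm 2. In each round they choose $x_t$ and nonnegative weights $q_t$, which we may normalize to sum to one. They observe all values $V_i$, but only the combined gradient $\sum_iq_{t,i}G_i$. We call this *Lagrangian feedback*.

**Theorem 6.1 (Lower bound).** *Fix $c,p>0$ and $\alpha>1/3$. Consider Euclidean instances with $f=h_1$ and $g=\max_{i\ge2}h_i$. No algorithm with Lagrangian feedback guarantees, on every such instance and with probability at least $9/10$, that*
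$$\operatorname{err}(x_t)\le c\log^p(2mdt)\,t^{-\alpha}\qquad\text{for all }t\ge1.$$

Informally, one of many constraints may start to rise anywhere on the path to the optimum. Values reveal a violation of size $r$ only after $r^{-2}$ rounds, so the learner cannot advance faster than $r^3$ per round. Directional derivatives reveal the rise much sooner. The proof is in Appendix C.

## 7 Conclusion

Under first-order feedback, forbidding error cancellations costs at most logarithmic factors in stochastic convex programming. This holds in every round and without a constraint qualification. We have not determined the optimal logarithmic factors. It also remains open whether $t^{-1/3}$ is attainable with Lagrangian feedback, and what the optimal strong regret is in that model.

## A Last-Iterate Convergence

We write $F=F_{w,\tau}$, $\mathcal L=\mathcal L_{w,\tau}$ and $F^\circ=\min_XF$. The saddle point property gives
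$$F^\circ=F(x^\circ)=\min_{x\in X}\mathcal L(x,\lambda^\circ),\qquad\lambda^\circ=\lambda_\tau(x^\circ).$$

**Proof of Lemma 4.1.** The function $\mathcal L(x,\cdot)$ is $\tau$-strongly concave and is maximized over $[0,1]$ at $\lambda_\tau(x)$. Therefore
$$F(x)-F^\circ\ge\mathcal L(x,\lambda_\tau(x))-\mathcal L(x,\lambda^\circ)\ge\frac\tau2(\lambda_\tau(x)-\lambda^\circ)^2.$$
For the second claim, $P_\tau\ge0$ and $g(x^\star)\le0$ give
$$wf(x)\le F(x)\le\operatorname{gap}(x)+\mathcal L(x^\star,\lambda^\circ)\le\operatorname{gap}(x)+wf^\star-\frac\tau2(\lambda^\circ)^2.\qquad\square$$

**Proof of Lemma 4.2.** Let $F'$ be the new objective and $(x',\lambda')$ a new saddle point.

First let $\tau'=(1-\kappa)\tau$. Then $F\le F'\le F+\kappa\tau/2$ everywhere, which bounds the change of the gap. Put $D(\lambda)=\min_X(wf+\lambda g)$. On $[0,1]$, the multiplier $\lambda^\circ$ maximizes $D(\lambda)-\tau\lambda^2/2$, and $\lambda'$ maximizes $D(\lambda)-\tau'\lambda^2/2$. Adding the two optimality inequalities yields
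$$(\tau-\tau')\big((\lambda')^2-(\lambda^\circ)^2\big)\ge0.$$

Now let $w'=(1-\kappa)w$. Then $F'=(1-\kappa)F+\kappa P_\tau\circ g$, so $\min_XF'\ge(1-\kappa)F^\circ$. Since $P_\tau(g(x))\le\tau/2$, the new gap is at most $(1-\kappa)\operatorname{gap}(x)+\kappa\tau/2$.

The point $x^\circ$ minimizes $f+w^{-1}P_\tau\circ g$, and $x'$ minimizes $f+(w')^{-1}P_\tau\circ g$. Adding the optimality inequalities gives $P_\tau(g(x'))\le P_\tau(g(x^\circ))$. As $P_\tau$ is strictly increasing on $[0,\infty)$, we obtain $[g(x')]_+\le[g(x^\circ)]_+$. Hence $\lambda'\le\lambda^\circ$. $\square$

**Proof of Theorem 4.1.** We show by induction that, at the start of each phase,

- (a) $\operatorname{gap}(z)\le2\kappa\tau$,
- (b) $\lambda^\circ\le2/3$,
- (c) $w=1$ or $\lambda^\circ\ge1/3$.

Initially $w=1$ and $\tau=200$. Since $g\le1$, we have $\lambda^\circ\le1/200$ and $\operatorname{gap}(z)\le1+1/400\le2\kappa\tau$.

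*Errors within a phase.* Assume (a)–(c). Recall that $F=2\Psi_{w,\tau}\circ h$ and that the phase is run with $\varepsilon=\kappa\tau/2$. By validity, every played point $x$ has gap at most $3\kappa\tau$. Lemma 4.1 gives $\lambda_\tau(x)\le2/3+\sqrt{6\kappa}<1$, and hence $g(x)\le\tau$.

If $w=1$, the same lemma gives $f(x)-f^\star\le3\kappa\tau$. If $w<1$, it gives $w(f(x)-f^\star)\le3\kappa\tau-\tau/18<0$. In both cases $\operatorname{err}(x)\le\tau$.

*Induction step.* The output $(z,y)$ satisfies
$$\operatorname{gap}(z)\le\kappa\tau,\qquad g(z)\le\tau,\qquad |C(y)-g(z)|\le\kappa\tau.$$
Let $\tau'$ and $\lambda'$ be the regularization parameter and the saddle multiplier of the next phase. By Lemma 4.2, the new gap of $z$ is at most $\frac32\kappa\tau\le2\kappa\tau'$, which proves (a). Lemma 4.1 then gives
$$|\lambda'-\lambda_{\tau'}(z)|\le\sqrt{4\kappa}<0.142.$$

If $\tau$ was decreased, then $\lambda_{\tau'}(z)\le(\frac12+\kappa)/(1-\kappa)<0.508$, which proves (b). Property (c) persists by Lemma 4.2.

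If $w$ was decreased, then $\lambda_{\tau'}(z)\ge\frac12-\kappa=0.495$, which proves (c). Property (b) persists by Lemma 4.2.

*Number of phases.* In phase $j$, write $\tau=200(1-\kappa)^a$ and $w=(1-\kappa)^b$, where $a+b=j-1$. Suppose that $b>0$. Lemma 4.1 at $x^\circ$, together with (c), gives
$$\tau/18\le w(f^\star-f(x^\circ))\le w,$$
so $b\le a$. Thus $j\le1+2a$ in all cases. Finally, $a\le\kappa^{-1}\log(200/\tau)$. $\square$

## B Regret Analysis

We use the following standard concentration bound.

**Lemma B.1.** *Let $Y_1,\dots,Y_N$ be adapted to a filtration $(\mathcal F_r)$, and let $\sigma_r\ge0$ be deterministic scales. Suppose that $\mathbb E[e^{Y_r^2/\sigma_r^2}\mid\mathcal F_{r-1}]\le2$, or that $Y_r=0$ if $\sigma_r=0$. Then, with probability at least $1-e^{-\ell}$,*
$$\sum_r\big(Y_r-\mathbb E[Y_r\mid\mathcal F_{r-1}]\big)\le\sqrt{8\ell\textstyle\sum_r\sigma_r^2}.$$

**Proof.** If $\mathbb Ee^{Y^2/\sigma^2}\le2$, then $\mathbb EY^{2k}\le k!\,\sigma^{2k}$ for $k\ge1$. Let $Y'$ be an independent copy of $Y$. Jensen's inequality, the convexity of $\cosh$, and $(2k)!\ge2^k(k!)^2$ give
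$$\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E\cosh(s(Y-Y'))\le\mathbb E\cosh(2sY)\le e^{2s^2\sigma^2}.$$
Apply this conditionally and use Chernoff's bound. $\square$

**Proof of Lemma 5.1.** For each $j\in\{0,\dots,L-1\}$, exactly $n/2^{j+1}$ indices $1\le k<n$ have $b(k)=2^j$. The segments therefore use $Ln/2$ rounds. The other plays use $3n$ rounds.

Assume that $\Delta(z_0)\le2\varepsilon$. Write $\Delta_k=\Delta(z_k)$, and fix a minimizer $z^\star$ of $\Psi\circ h$. Let $\bar v_k$ be the conditional mean of $v_k$, and put $\xi_k=v_k-\bar v_k$. Since $q_k\ge0$ and $\|q_k\|_1\le1$, convexity gives $\mathbb Ee^{\|v_k\|_*^2}\le2$ conditionally on the past. Define
$$\rho^2=7\eta\varepsilon,\qquad\nu^2=8\ell\Big(\frac1n+L\rho^2\Big),\qquad\gamma=2\nu+2\rho\sqrt\ell+\frac{\eta\ell}2.$$
Our parameters satisfy
$$\nu^2\le\frac{0.03\,\varepsilon^2}{L^2},\qquad\rho^2\ell\le\frac{0.0035\,\varepsilon^2}{L^2},\qquad\eta\ell\le\frac{\varepsilon}{2000L}.$$
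Consequently,
$$\gamma\le\frac{\varepsilon}{2L}.\tag{2}$$
For $s\le k$, let $I_{s,k}$ be the indicator of the event $\|z_k-z_s\|^2\le\rho^2(k-s)$.

*Step 1: Tracking errors.* Fix $k\ge1$ and $i\in[m]$, and put $u=z_k-z_{k^-}$. The function $\theta\mapsto h_i(z_{k^-}+\theta u)$ is convex and Lipschitz on $[0,1]$. At almost every $\theta$, its derivative equals the inner product of $u$ with any subgradient of $h_i$ at that point. Integrating over $\theta$ shows that $\langle G_i^{(r)},u\rangle$ has conditional mean $h_i(z_k)-h_i(z_{k^-})$. Here we condition on the history before the random point is drawn.

Let $e_0=y_0-h(z_0)$, and for $k\ge1$ let
$$e_k=(y_k-y_{k^-})-\big(h(z_k)-h(z_{k^-})\big).$$
Let $A(k)$ consist of the nonzero indices among $k,k^-,(k^-)^-,\dots$. Passing to the parent removes one nonzero binary digit, so $|A(k)|\le L$ for $k<n$. Telescoping gives $y_k-h(z_k)=e_0+\sum_{a\in A(k)}e_a$. Define the truncated error
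$$\tilde e_k=e_0+\sum_{a\in A(k)}I_{a^-,a}\,e_a.$$

The indicator $I_{a^-,a}$ is known before the samples for $e_a$ are drawn, and the sampling schedule is deterministic. Thus Lemma B.1 applies to each coordinate of $\pm\tilde e_k$. The term $e_0$ contributes $n$ summands of scale $1/n$. Each $a\in A(k)$ contributes $b(a)$ summands of scale $\rho/\sqrt{b(a)}$. The squared scales sum to at most $1/n+L\rho^2$.

*Step 2: Success event.* Consider the following statements, for all $0\le k<n$ and $0\le s\le t<n$:

- (E1) $\|\tilde e_k\|_\infty\le\nu$.
- (E2) $\sum_{k=s}^tI_{s,k}\langle\xi_k,z_s-z_k\rangle\le2\rho\sqrt\ell\,(t-s+1)$.
- (E3) $\sum_{k<n}\langle\xi_k,z^\star-z_k\rangle\le\sqrt{8\ell n}$.
- (E4) $\|v_k\|_*^2\le\ell$.
- (E5) $\|\bar y-h(\bar z)\|_\infty\le\sqrt{8\ell/n}$.

Step 1 handles (E1). For (E2), apply Lemma B.1 with scales $\rho\sqrt{k-s}$, whose squares sum to at most $\rho^2(t-s+1)^2/2$. For (E3) and (E5), use scales $1$ and $1/n$, respectively. For (E4), use Markov's inequality. The total failure probability is at most
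$$(2mn+n^2+1+2n+2m)e^{-\ell}\le8mn^2e^{-\ell}=\delta.$$
From now on, assume that (E1)–(E5) hold.

*Step 3: One descent step.* Suppose that $\|y_k-h(z_k)\|_\infty\le\nu$. Then, for every $x\in X$,
$$\begin{aligned}\Psi(h(x))&\ge\Psi(y_k)+\langle q_k,h(x)-y_k\rangle\\&\ge\Psi(h(z_k))-2\nu+\langle q_k,h(x)-h(z_k)\rangle\\&\ge\Psi(h(z_k))-2\nu+\langle\bar v_k,x-z_k\rangle.\end{aligned}$$
The last line uses $q_k\ge0$ and the convexity of each $h_i$. The mirror descent inequality (Beck & Teboulle, 2003) states that
$$\eta\langle v_k,z_k-x\rangle\le B(x,z_k)-B(x,z_{k+1})+\frac{\eta^2}2\|v_k\|_*^2.$$
Together with (E4), these give
$$\Delta_k-\Delta(x)\le\frac{B(x,z_k)-B(x,z_{k+1})}\eta+2\nu+\frac{\eta\ell}2+\langle\xi_k,x-z_k\rangle.\tag{3}$$

*Step 4: Induction.* We show by induction on $t$ that $I_{s,k}=1$ for all $s\le k\le t$. This is trivial for $t=0$. Assume that it holds for some $t<n$.

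For every $k\le t$, we then have $y_k-h(z_k)=\tilde e_k$. By (E1), inequality (3) applies to these $k$. Fix $s\le t'\le t$, sum (3) over $k=s,\dots,t'$ with $x=z_s$, and use (E2):
$$\frac{\|z_{t'+1}-z_s\|^2}{2\eta}+\sum_{k=s}^{t'}(\Delta_k-\Delta_s)\le\gamma\,(t'-s+1).\tag{4}$$

Let $M_s$ be the mean of $\Delta_s,\dots,\Delta_{t'}$. By (4), $M_s\le\Delta_s+\gamma$. For $s<t'$, it follows that
$$(t'-s)M_{s+1}=(t'-s+1)M_s-\Delta_s\le(t'-s)M_s+\gamma.$$
Iterating, and using $\sum_{j=1}^{n-1}1/j\le L$ and (2), we obtain
$$\Delta_{t'}=M_{t'}\le M_0+\gamma L\le\Delta_0+\gamma(L+1)\le3\varepsilon\qquad(t'\le t).\tag{5}$$

Now apply (4) with $t'=t$. Since $\Delta_k\ge0$ for all $k$, and $\Delta_s\le3\varepsilon$ by (5),
$$\|z_{t+1}-z_s\|^2\le2\eta(\Delta_s+\gamma)(t+1-s)\le7\eta\varepsilon\,(t+1-s).$$
Thus $I_{s,t+1}=1$, which completes the induction. In particular, (3) and (5) hold for all indices below $n$.

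*Step 5: Validity.* Every played point is a convex combination of $z_0,\dots,z_{n-1}$. Since $\Delta$ is convex, (5) gives the first requirement of Definition 4.1.

For the second, sum (3) with $x=z^\star$. Using (E3), $B\le\frac12$ and $\eta n\ge2/\varepsilon$, we find
$$\Delta(\bar z)\le\frac1{2\eta n}+\gamma+\sqrt{\frac{8\ell}n}\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{20}\le\varepsilon.$$
Finally, (E5) gives $\|\bar y-h(\bar z)\|_\infty\le\varepsilon$. $\square$

**Proof of Theorem 5.1.** Apply Lemma 5.1 conditionally at the start of each phase. Since $\sum_j\delta/(2j^2)\le\delta$, all phases are valid with probability at least $1-\delta$. On this event, let round $t$ belong to phase $j$. Theorem 4.1 gives $\operatorname{err}(x_t)\le\tau_j$.

If $\tau_j\le t^{-1/2}$, the claim follows. It also follows if $t<\log(2m/\delta)$, because $\operatorname{err}\le1$. Assume that neither case occurs. Then $j=O(\log 2t)$ by Theorem 4.1.

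Each phase $i\le j$ has accuracy $\varepsilon_i\ge\tau_j/400$ and confidence $\delta_i=\delta/(2i^2)$. Both $\varepsilon_i^{-2}$ and $\log(8m/\delta_i)$ are therefore $O(t)$. It follows that the parameters of the phase satisfy
$$L_i=O(\log2t),\qquad\ell_i=O(\log(2mt/\delta)).$$
By the minimality of $L_i$, we also have $n_i=O(\ell_iL_i^3/\tau_j^2)$. Hence
$$t\le\sum_{i\le j}(3+L_i/2)\,n_i=O\!\left(\frac{\log^5(2t)\log(2mt/\delta)}{\tau_j^2}\right).$$
Solving for $\tau_j$ proves the first claim. The second follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. $\square$

## C Lower Bound

**Proof of Theorem 6.1.** Suppose that such an algorithm exists. For a large integer $t_0$, set
$$t_1=t_0^3,\qquad d=80t_0,\qquad m=10t_1+1,\qquad\theta=\frac1{20t_0}.$$
Let $r(t)=c\log^p(2mdt)\,t^{-\alpha}$. Since $\alpha>1/3$, we can choose $t_0$ so that
$$r(t_1)<\frac\theta{32},\qquad86\sum_{t_0<t\le t_1}r(t)^3\le\frac1{20}.\tag{6}$$

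*Instances.* Let $X=\{x\in\mathbb R^d:x\ge0,\ \sum_jx_j\le\frac12\}$. For a hidden coordinate $J\in[d]$, the objective is $h_1(x)=-\theta x_J/4$.

In the *null instance*, $h_i\equiv0$ for all $i\ge2$. The *alternative* $(I,b)$, with $I\in\{2,\dots,m\}$ and $b\in[\frac18,\frac14]$, differs only in that $h_I(x)=\frac14[x_J-b]_+$. All of these instances are feasible.

In each round, draw $Z\sim\mathrm{Bernoulli}(\theta)$ and standard Gaussians $\zeta,\zeta_2,\dots,\zeta_m$, all independent. The sample at $x$ is
$$V_1=-\tfrac14Zx_J,\qquad V_i=h_i(x)+\tfrac14\zeta_i\quad(i\ge2),$$
$$G_i=\tfrac14\Big(\zeta\,\mathbf 1\{x_J>\tfrac18\}-Z\,\mathbf 1\{i=1\}+\mathbf 1\{i=I,\ x_J>b\}\Big)\mathbf e_J.$$
Here $\mathbf e_J$ is the $J$-th unit vector, and the last indicator is absent in the null instance. The means are correct. The tail conditions of Assumption 2.1 follow from $|V_1-h_1(x)|\le\frac18$, $\|G_i\|_2^2\le(\zeta^2+1)/8$ and $\mathbb Ee^{\zeta^2/8}=2/\sqrt3$.

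*The coordinate stays hidden at first.* Let $E$ be the event that $x_{t,J}\le\frac18$ for all $t\le t_0$. In the null instance, the feedback does not depend on $J$ until either $Z=1$ or the learner plays a point with $x_J>\frac18$. Couple the run with one that always receives this uninformative feedback.

A point of $X$ has at most four coordinates above $\frac18$. For uniform $J$, the probability that $E$ fails is therefore at most $t_0\theta+4t_0/d=1/10$. Fix a $J$ for which the null law $\mathbb P_0$ satisfies $\mathbb P_0(E)\ge9/10$.

*A distinguishing event.* For given $b$, let $S$ be the first round $t\le t_1$ in which at least one of the following holds:

- $t\le t_0$ and $x_{t,J}>\frac18$;
- $x_{t,J}>b+4r(t)$.

Set $S=t_1$ if there is no such round. Let $A_b$ be the event $x_{S,J}>b+4r(S)$.

In the null instance, $f^\star=-\theta/8$. If the guarantee holds, then (6) forces $x_{t_1,J}>\frac38>b+4r(t_1)$. If $E$ also holds, then $A_b$ occurs. Thus $\mathbb P_0(A_b)\ge8/10$.

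In the alternative, $A_b$ implies $g(x_S)>r(S)$. Thus $\mathbb P_{I,b}(A_b)\le1/10$.

*The instances are too close.* Consider the transcript up to the play $x_S$, without the feedback of round $S$. It determines $A_b$. Revealing $Z$ in each round can only increase the Kullback–Leibler divergence between the two laws of this transcript.

Given $Z$, the feedback in round $t$ differs only through the means of two independent Gaussians. Their shifts, in standard deviations, are $[x_{t,J}-b]_+$ and at most $q_{t,I}$. For $t<S$, both shifts vanish if $t\le t_0$, and the first is at most $4r(t)$ otherwise. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{I,b})\le\frac12\sum_{t_0<t\le t_1}\mathbb E_0\Big[(x_{t,J}-b)^2\,\mathbf 1\{0<x_{t,J}-b\le4r(t)\}+q_{t,I}^2\Big].$$

The expectations on the right are taken over the full run in the null instance, whose law does not depend on $(I,b)$. Average over uniform $I$ and $b$. Since $b$ has density $8$ and $\sum_iq_{t,i}^2\le1$, the average is at most
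$$\sum_{t_0<t\le t_1}\frac43\,(4r(t))^3+\frac{t_1}{2(m-1)}\le\frac1{10},$$
by (6). For some $(I,b)$, Pinsker's inequality therefore gives
$$\mathbb P_0(A_b)-\mathbb P_{I,b}(A_b)\le\sqrt{1/20}<7/10,$$
a contradiction. $\square$
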